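# A Short Proof of the Convergence Rate of UFO-MKL

Claude

*Autonomous unpublished manuscript*

## Abstract

Orabona & Jie (2011) state that the last iterate of their sparse Multi Kernel Learning algorithm, after $T$ steps with $F$ kernels, is within $eL^2(1+\log T)\log F/(\lambda\delta T)$ of the optimal value with probability at least $1-\delta$. We give an elementary proof based on a single potential, with no Fenchel duality, regret theorem or averaging of iterates. It gives 1) the stated bound, with its exact constant, for every $T$ and every $\delta\le 1/4$; 2) the same bound times $2.2$ for every $\delta$; 3) a bound that is only logarithmic in $1/\delta$. Some correction for large $\delta$ is unavoidable: we show that the original statement is false for $\delta=3/4$.

## 1. Introduction

Multi Kernel Learning (MKL) trains a classifier and selects its kernels in one convex problem. The UFO-MKL algorithm of Orabona & Jie (2011) does this by stochastic dual averaging. Its iterates are exactly sparse, and the main result about it, their Theorem 2, is a convergence rate logarithmic in the number of kernels.

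The published proof is a sketch. It combines the primal-dual regret bound of Shalev-Shwartz & Kakade (2008), the strong convexity of group norms, a conjugate computed by Xiao (2010), and Markov's inequality as used by Shalev-Shwartz et al. (2007). This controls an iterate chosen at random. The theorem, however, concerns the *last* iterate, and the objective need not decrease along the run. We know of no published proof that closes this gap.

For related algorithms there are three main ways to reach the last iterate. Shamir & Zhang (2013) prove a regret bound on every suffix of the run and compare the suffix averages. A streamlined Euclidean version is given by de Feo (2026), and Harvey et al. (2019) obtain exponential tails through a generalized Freedman inequality. Zamani & Glineur (2025) and Liu & Zhou (2024) instead track a weighted combination of past iterates, with suitably designed weights.

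The third way, the closest to ours, uses the Moreau envelope (Davis & Drusvyatskiy, 2019; Ou et al., 2026). An envelope whose parameter is the remaining time appears in Grimmer & Shen (2026), and Condat & Richtárik (2026) make it the potential itself. The latter treat smooth losses in Euclidean geometry, and prove their recursion with interpolation inequalities and a sum-of-squares identity.

We use such an envelope, built from the function that UFO-MKL minimizes. Its recursion then needs one substitution: the minimizer at one step is inserted in the minimum at the next. The term left over absorbs the sampling noise, so the same calculation gives the last iterate and its tail bound. We also prove directly the two facts about the regularizer that the original argument imports.

Section 2 fixes the notation and Section 3 describes the problem. Section 4 contains the algorithm and the proof. Section 5 shows why the original constant cannot hold for all $\delta$.

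## 2. Preliminaries

A vector $w=[w^1,\dots,w^F]$ has one block in each of $F$ real Hilbert spaces. The group norm $\|w\|_{2,p}$ is the $p$-norm of $(\|w^1\|_2,\dots,\|w^F\|_2)$. As in Section 4 of Orabona & Jie (2011), we take $F\ge3$ and
$$q=2\log F>2,\qquad p=\frac q{q-1}\in(1,2).$$
We write $\|\cdot\|=\|\cdot\|_{2,p}$ and $\|\cdot\|_*=\|\cdot\|_{2,q}$, so that $z\cdot w\le\|z\|_*\|w\|$.

For $\mu>0$, a function $g$ is $\mu$-strongly convex if $\tau\mapsto g(w+\tau h)-\frac\mu2\tau^2\|h\|^2$ is convex for all $w,h$. Adding a convex function preserves this property. If such a $g$ is continuous, it has a unique minimizer $w$, and
$$g(u)-g(w)\ge\tfrac\mu2\|u-w\|^2\quad\text{for all }u.\tag{1}$$

We use two scalar inequalities:
$$ad-\tfrac\mu2d^2\le\frac{a^2}{2\mu},\tag{2}$$
$$H:=\sum_{i=1}^{T-1}\frac1i\le0.6+\log T.\tag{3}$$
The second holds because $H-\log T$ increases to Euler's constant $0.577\ldots$ We also use Hoeffding's lemma (Hoeffding, 1963): if $|Y|\le b$, then $\mathbb E\,e^{\eta(Y-\mathbb EY)}\le e^{\eta^2b^2/2}$ for all real $\eta$.

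## 3. The MKL Problem and Its Regularizer

Given examples $(x_i,y_i)_{i=1}^N$, feature maps $\phi^1,\dots,\phi^F$, and parameters $\lambda>0$, $\alpha\ge0$, the objective is
$$f(w)=\Omega(w)+\frac1N\sum_{i=1}^N\ell(w,\phi(x_i,\cdot),y_i),\qquad \Omega(w)=\frac\lambda2\|w\|^2+\alpha\|w\|_{2,1}.$$

Throughout, we make the assumptions of the original theorem. The loss is convex in $w$, the features satisfy $\|\phi^j(x_i,\cdot)\|_2\le1$, and the subgradients $z$ of the loss satisfy $\|z^j\|_2\le L\|\phi^j(x_i,y')\|_2$ for all $j$ and $y'$, with $L>0$. Hence
$$\|z\|_*\le LF^{1/q}=\sqrt e\,L=:R,$$
and each loss is $R$-Lipschitz for $\|\cdot\|$. By (2), the minimizer $w^*$ of $f$ satisfies
$$f(0)-f(w^*)\le R\|w^*\|-\frac\lambda2\|w^*\|^2\le\frac{R^2}{2\lambda}.\tag{4}$$

The next fact is classical (see Kakade et al., 2009). We include the usual computation.

**Lemma 1.** *$\Omega$ is $\beta$-strongly convex, with $\beta=\lambda(p-1)=\lambda/(q-1)$.*

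*Proof.* Fix $w$ and $h\neq0$, and discard the blocks where both vanish. Let $r_j(\tau)=\|w^j+\tau h^j\|_2$ and $S=\sum_jr_j^p$. The function $g=\frac12S^{2/p}=\frac12\|w+\tau h\|^2$ is continuously differentiable, and all $r_j$ are positive outside a finite set of $\tau$. Outside that set, since $|r_j'|\le\|h^j\|_2$ and $p<2$,
$$(r_j^p)''=p\,r_j^{p-2}\big(\|h^j\|_2^2+(p-2)(r_j')^2\big)\ge p(p-1)\,r_j^{p-2}\|h^j\|_2^2 .$$
As $S\mapsto S^{2/p}$ is convex,
$$g''\ge\tfrac1pS^{2/p-1}S''\ge(p-1)\,S^{2/p-1}\sum_jr_j^{p-2}\|h^j\|_2^2\ge(p-1)\|h\|^2 .$$
The last step is Hölder's inequality applied to $\|h^j\|_2^p=(r_j^{p-2}\|h^j\|_2^2)^{p/2}(r_j^p)^{1-p/2}$. Now multiply by $\lambda$ and add the convex term $\alpha\|\cdot\|_{2,1}$. □

## 4. UFO-MKL

The algorithm starts from $w_1=\theta_1=0$. At step $t$ it draws an example uniformly, independently of the past. Let $\ell_t$ be the loss on this example and $z_t$ a subgradient of $\ell_t$ at $w_t$. The update is
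$$\theta_{t+1}=\theta_t-z_t,\qquad v_j=\max\{\|\theta_{t+1}^j\|_2-\alpha t,\,0\},\qquad w_{t+1}^j=\frac{v_j^{q-1}}{t\lambda\|v\|_q^{q-2}}\,\frac{\theta_{t+1}^j}{\|\theta_{t+1}^j\|_2},$$
with $w_{t+1}^j=0$ when $v_j=0$. We need only the following properties of this formula, which are checked in Section 4.2:
$$w_{t+1}=\operatorname*{argmin}_u\ \{t\,\Omega(u)-\theta_{t+1}\cdot u\},\qquad\|w_{t+1}\|\le\frac R\lambda,\qquad\Omega(w_{t+1})\le\frac{R^2}{2\lambda}.\tag{5}$$

### 4.1. Convergence rate guarantee

Define
$$D_t(u)=(t-1)\big(\Omega(u)-\Omega(w_t)\big)-\theta_t\cdot(u-w_t),\qquad G_t(u)=D_t(u)-\Omega(u)+\Omega(w_t).$$
Note that $G_t(w_t)=0$ and $G_1=-\Omega\le0$. By (1), (5) and Lemma 1,
$$D_t(u)\ge\tfrac{(t-1)\beta}2\|u-w_t\|^2.\tag{6}$$
Let $f_t=\Omega+\ell_t$, $\epsilon_1=R^2/\lambda$, and $\epsilon_t=R^2/(2\beta(t-1))$ for $t\ge2$. We start from a form of the standard one-step estimate for dual averaging (cf. Xiao, 2010).

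**Lemma 2.** *For every $u$,*
$$G_{t+1}(u)\le G_t(u)+f_t(u)-f_t(w_t)+\epsilon_t\qquad(t\ge1),\tag{7}$$
$$f(w_t)\le f(u)+G_t(u)+\epsilon_t\qquad(t\ge2).\tag{8}$$

*Proof.* Substituting $\theta_{t+1}=\theta_t-z_t$ in the definition of $G_{t+1}$ gives
$$G_{t+1}(u)=\big[D_t(u)+z_t\cdot(u-w_t)\big]+\big[z_t\cdot(w_t-w_{t+1})-D_t(w_{t+1})\big].$$
The first bracket is at most $G_t(u)+f_t(u)-f_t(w_t)$, because $z_t$ is a subgradient. The second is at most $\epsilon_t$ by (6) and (2) if $t\ge2$, and equals $-z_1\cdot w_2\le R^2/\lambda$ if $t=1$. This proves (7). In the same way, $f(w_t)-f(u)-G_t(u)\le R\|u-w_t\|-D_t(u)\le\epsilon_t$, which is (8). □

From now on, fix $T\ge1$ and write
$$\Delta=f(w_{T+1})-f(w^*),\qquad C=\frac{eL^2\log F}\lambda=\frac{qR^2}{2\lambda}.$$

**Theorem 1.** *We have $\mathbb E\,\Delta\le\frac CT(2.2+2\log T)$. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
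$$\Delta\le\frac CT\Big(2.2+2\log T+4\log\frac1\delta\Big).$$

*Proof.* For $1\le t\le T+1$, let $k=T+1-t$ be the number of remaining steps, and define the potential
$$\Phi_t=\min_u\Big\{f(u)+\frac{G_t(u)}{k+1}\Big\}.$$
The function $(k+1)f+G_t$ is $T\Omega$ plus a continuous convex function. So the minimum is attained at a point $u_t$, which is determined before the $t$-th draw. Since $G_1\le0$, and by (8),
$$\Phi_1\le f(w^*),\qquad f(w_{T+1})\le\Phi_{T+1}+\epsilon_{T+1}.\tag{9}$$

Let $t\le T$, let $d_t=\|u_t-w_t\|$, and let $\xi_t=f_t(u_t)-f_t(w_t)-f(u_t)+f(w_t)$ be the sampling error. Insert $u_t$ in the minimum that defines $\Phi_{t+1}$ and apply (7):
$$\begin{aligned}k\,\Phi_{t+1}&\le kf(u_t)+G_{t+1}(u_t)\\&\le(k+1)f(u_t)+G_t(u_t)-f(w_t)+\epsilon_t+\xi_t\\&=k\,\Phi_t-\big(f(w_t)-\Phi_t\big)+\epsilon_t+\xi_t .\end{aligned}\tag{10}$$
The function minimized in $\Phi_t$ takes the value $f(w_t)$ at $w_t$. Hence (1) gives
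$$f(w_t)-\Phi_t\ge\frac{T\beta d_t^2}{2(k+1)}\ge\frac{T\beta d_t^2}{4k}.$$
Divide (10) by $k$, sum over $t$, and use (9):
$$\Delta\le A+\sum_{t=1}^TX_t,\qquad A=\epsilon_{T+1}+\sum_{t=1}^T\frac{\epsilon_t}{T+1-t},\qquad X_t=\frac{\xi_t}k-\frac{T\beta d_t^2}{4k^2}.$$
From $\sum_{i=1}^{T-1}\frac1{i(T-i)}=\frac{2H}T$ and (3),
$$A=\frac{R^2}{2\lambda T}\big(2+(q-1)(1+2H)\big)\le\frac CT(2.2+2\log T).$$

Given the past, $\xi_t$ is the centered version of $\ell_t(u_t)-\ell_t(w_t)\in[-Rd_t,Rd_t]$. So $\mathbb EX_t\le0$, which proves the first claim. With $\eta=T\beta/(2R^2)$, Hoeffding's lemma gives
$$\mathbb E\big[e^{\eta X_t}\mid\text{past}\big]\le\exp\Big(\frac{\eta^2R^2d_t^2}{2k^2}-\frac{\eta T\beta d_t^2}{4k^2}\Big)=1 .$$
Hence $\mathbb E\,e^{\eta\sum_tX_t}\le1$. By Markov's inequality, $\sum_tX_t\le\frac1\eta\log\frac1\delta$ with probability at least $1-\delta$. Finally, $1/\eta\le4C/T$. □

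The recursion (10) has the same form as the one for suffix averages in Shamir & Zhang (2013) and de Feo (2026). Cancelling a variance against a negative quadratic term is also a known device (see Liu & Zhou, 2024). Here the potential supplies that term by itself.

The rate of Orabona & Jie (2011) now follows by comparing constants.

**Theorem 2.** *Let $\delta\in(0,1)$. Set $\kappa=1$ if $\delta\le1/4$, and $\kappa=2.2$ otherwise. With probability at least $1-\delta$,*
$$f(w_{T+1})-f(w^*)\le\kappa\,\frac{eL^2(1+\log T)\log F}{\lambda\delta T}.\tag{11}$$

*Proof.* For $\kappa=2.2$, apply Markov's inequality to the bound on $\mathbb E\Delta$. Now let $x=1/\delta\ge4$.

If $T\ge7$, Theorem 1 suffices. Indeed, $x(1+\log T)-(2.2+2\log T+4\log x)$ increases for $x\ge4$, and at $x=4$ it is at least $1.8+2\log7-4\log4>0$.

If $T\le6$, the bound holds surely. By (4) and (5),
$$\Delta\le\Omega(w_{T+1})+R\|w_{T+1}\|+\frac{R^2}{2\lambda}\le\frac{2R^2}\lambda=\frac{4C}q,$$
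and $\frac1q\le\frac1{2\log3}<0.46<\frac{1+\log6}6\le\frac{1+\log T}T$. □

**Remark.** The conclusion that the original sketch supports is (11) with $\kappa=1$ for all $\delta$, but for an iterate drawn uniformly from $w_1,\dots,w_T$. This also follows from Lemma 2. For $T\ge2$, take $u=w^*$, add (7) for all $t<T$ and (8) for $t=T$, and take expectations:
$$\sum_{t=1}^T\mathbb E\big[f(w_t)-f(w^*)\big]\le\sum_{t=1}^T\epsilon_t=\frac{R^2}{2\lambda}\big(2+(q-1)H\big)\le C(1+\log T).$$
The last step uses (3) and $0.4q+\log T\ge1.4$. For $T=1$ the final bound follows from (4). Markov's inequality completes the argument.

### 4.2. The closed-form update

It remains to verify (5). Its first part corresponds to Theorem 3 of Orabona & Jie (2011).

**Lemma 3.** *The iterates satisfy (5) for every $t\ge1$.*

*Proof.* Write $w=w_{t+1}$ and $s=\theta_{t+1}/t$, so that $\|s\|_*\le R$. If $v=0$, then $w=0$ and $\|s^j\|_2\le\alpha$ for all $j$, and (5) is immediate. Otherwise let $n^j=s^j/\|s^j\|_2$, with $n^j=0$ if $s^j=0$, and split $s=a+b$ with
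$$a^j=\frac{v_j}t\,n^j,\qquad b^j=\min\{\|s^j\|_2,\alpha\}\,n^j .$$
Since $(p-1)(q-1)=1$, the update gives $\|w\|=\|v\|_q/(t\lambda)$ and $a^j=\lambda\|w\|^{2-p}\|w^j\|_2^{p-1}n^j$. Thus $a$ is the gradient of $\frac\lambda2\|\cdot\|^2$ at $w$. Also $\|b^j\|_2\le\alpha$ and $b^j\cdot w^j=\alpha\|w^j\|_2$, so $b$ is a subgradient of $\alpha\|\cdot\|_{2,1}$ at $w$. Hence $s\in\partial\Omega(w)$, which is the first claim.

Finally, $\lambda\|w\|^2+\alpha\|w\|_{2,1}=s\cdot w\le R\|w\|$. This gives $\|w\|\le R/\lambda$ and, by (2), $\Omega(w)\le R\|w\|-\frac\lambda2\|w\|^2\le R^2/(2\lambda)$. □

## 5. A Counterexample for Large $\delta$

The original theorem asserts (11) with $\kappa=1$ for every $\delta\in(0,1)$. This is false.

Take $F=3$, $\alpha=0$, $T=1$, and one example with scalar features $\phi^1=\phi^2=\phi^3=1$. The absolute loss $\ell(w)=|1-w^1-w^2-w^3|$ satisfies the assumptions with $L=1$. The run is deterministic, with $\theta_2=(1,1,1)$ and
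$$w_2^j=\frac{3^{2/q-1}}\lambda=\frac e{3\lambda}.$$
Therefore $\Omega(w_2)=e/(2\lambda)$ and $\ell(w_2)\ge e/\lambda-1$. Since $f(w^*)\le f(0)=1$,
$$f(w_2)-f(w^*)\ge\frac{3e}{2\lambda}-2 .$$

The claimed bound is $e\log3/(\lambda\delta)$. For $\lambda=0.01$ and $\delta=3/4$ it is below $399$, while the error exceeds $405$ with probability one. Letting $\lambda\to0$ shows that $\kappa=1$ fails for every $\delta>\frac23\log3\approx0.732$. It also shows that a factor valid for all $\delta$ must be at least $3/(2\log3)>1.36$.

## 6. Conclusions and Discussion

The last-iterate rate of UFO-MKL follows from the one-step estimate of dual averaging and the recursion (10). The argument keeps the original assumptions, and gives the original constant at every confidence level of at least $75\%$. It also replaces the product $(1+\log T)/\delta$ by a sum of logarithms.

For $\delta>1/4$ we prove the last-iterate bound only up to the factor $2.2$, and Section 5 shows that this factor cannot be lowered to $1$. We have not determined the largest $\delta$ for which $\kappa=1$ is valid, nor whether $\kappa=1$ can also fail for $T\ge2$.

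## References

Condat, L. and Richtárik, P. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

Davis, D. and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29(1):207–239, 2019.

de Feo, F. Optimal last-iterate rates for strongly convex stochastic gradient descent. arXiv:2612.41420, 2026.

Grimmer, B. and Shen, Q. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

Harvey, N. J. A., Liaw, C., Plan, Y., and Randhawa, S. Tight analyses for non-smooth stochastic gradient descent. In *Proc. COLT*, 2019.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

Kakade, S., Shalev-Shwartz, S., and Tewari, A. On the duality of strong convexity and strong smoothness: Learning applications and matrix regularization. Technical report, TTI, 2009.

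Liu, Z. and Zhou, Z. Revisiting the last-iterate convergence of stochastic gradient methods. In *Proc. ICLR*, 2024. arXiv:2312.08531.

Orabona, F. and Jie, L. Ultra-fast optimization algorithm for sparse multi kernel learning. In *Proc. ICML*, pp. 249–256, 2011.

Ou, W., Paudice, A., and Wang, X. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.

Shalev-Shwartz, S. and Kakade, S. M. Mind the duality gap: Logarithmic regret algorithms for online optimization. In *Adv. Neural Inform. Process. Syst. 21*, 2008.

Shalev-Shwartz, S., Singer, Y., and Srebro, N. Pegasos: Primal estimated sub-gradient solver for SVM. In *Proc. ICML*, 2007.

Shamir, O. and Zhang, T. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *Proc. ICML*, 2013.

Xiao, L. Dual averaging methods for regularized stochastic learning and online optimization. *J. Mach. Learn. Res.*, 11:2543–2596, 2010.

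Zamani, M. and Glineur, F. Exact convergence rate of the last iterate in subgradient methods. *SIAM J. Optim.*, 35(3):2182–2201, 2025.
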